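\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{defin}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\C}{\mathbb{C}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cc}[1]{\overline{#1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Peaks of the Eigenvalue Density\\ of Random Normal Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We count the local maxima, inside the droplet, of the eigenvalue density of $n\times n$ random normal matrices with a polynomial potential. For a Gaussian potential without rotational symmetry there are exactly $n$. For large $n$ this stays true when terms of higher degree are added and the area is small.

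For a smooth simply connected droplet and a sufficiently wide cut-off, the gradient of the density at $z$ is governed by saddle points outside the droplet. Along an arc where exactly two simple saddle points dominate, peaks occur if $z$ lies inside a certain ellipse with these points as foci, and they are absent if $z$ lies outside. For the pure cubic potential this gives two transitions while the droplet is still smooth. The number of peaks is $n+o(n)$ up to about $19\%$ of the critical area, then an explicit fraction of $n$, and bounded beyond about $40\%$.
\end{abstract}

\tableofcontents

\section{Introduction}

The normal matrix model, whose relation to conformal maps goes back to P.~Wiegmann and A.~Zabrodin \cite{WZ}, gives a normal $n\times n$ matrix $M$ the weight $\e^{-n\operatorname{Tr}V(M)}$, where
\begin{equation}\label{eq_V}
V(z)=\frac1{t_0}\bigl(|z|^2-2\Re h(z)\bigr),\qquad h(z)=\sum_{k=1}^d t_kz^k .
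\end{equation}
Following P.~Elbau and G.~Felder \cite{EF}, one confines the spectrum to a cut-off $D$. For suitable $V$ and $D$ the density of eigenvalues $\rho_n$ then tends to a constant on a domain of area $\pi t_0$, the droplet.

For Gaussian potentials R.~Riser \cite{Riser} found a formula of Christoffel-Darboux type for the gradient of $\rho_n$, and he proved universality by integrating it. The size of this gradient is governed by $\e^{nf}$, where $f$ is an explicit function which is negative off the boundary ellipse and has a crease along the focal segment.

We ask where the gradient vanishes. How many peaks, that is local maxima, does the nearly flat density have? Does each of the $n$ eigenvalues leave one of its own?

In the Gaussian case without rotational symmetry, Riser's formula shows at once that the answer is yes. Our main subject is the case $d\ge3$, where the answer depends on the potential. We assume that the droplet is bounded by a smooth polynomial curve and that the cut-off is wide in the sense of Definition \ref{def_f}. The critical points then collect on a set $T$ which replaces the focal segment. Consider a point $z\in T$ at which exactly two simple saddle points $\zeta_\pm$ dominate. They are the two Schwarz reflections of $z$. With the exterior conformal map $\phi$ we form
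\[
\sigma(z)=\left|\frac{\phi(\zeta_+)-\phi(\zeta_-)}{\phi(\zeta_+)\cc{\phi(\zeta_-)}-1}\right|\,
\frac{|\zeta_+-z|+|\zeta_--z|}{|\zeta_+-\zeta_-|}.
\]
If $\sigma(z)<1$, then near $z$ there is a row of peaks with spacing asymptotic to $2\pi/(n|\zeta_+-\zeta_-|)$. If $\sigma(z)>1$, a fixed neighborhood of $z$ contains no critical point for large $n$. Both cases occur for $h=t_3z^3$. As the area grows, the peaks retreat from the tips of $T$ to its center, and all but a bounded number are gone long before the droplet forms cusps.

S.-Y.~Lee and R.~Riser \cite{LR} and G.~Akemann, M.~Duits and L.~Molag \cite{ADM} refined the Gaussian asymptotics, and N.~Ghazanfari and M.~\"O.~Oktel \cite{GO} observed oscillations of the same density in a model of rotating fermions. For general potentials H.~Hedenmalm and A.~Wennman \cite{HW} found the asymptotics of the orthogonal polynomials outside the droplet, which we use as input. H.~Hedenmalm \cite{Hed} has extended them to a fixed neighborhood of the boundary. Y.~Ameur and J.~Cronvall \cite{AC} showed that the exterior correlations are described by the Szeg\H{o} kernel, which will reappear here inside the droplet. For $h=t_3z^3$ the set $T$ is the star which P.~Elbau \cite{Elbau} and P.~Bleher and A.~Kuijlaars \cite{BK} found in their study of zeros of orthogonal polynomials. To our knowledge the critical points of the density have not been counted before.

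Chapter \ref{ch_def} fixes the model and Chapter \ref{ch_gauss} treats the Gaussian potential. In Chapter \ref{ch_id} we extend Riser's formula to all polynomial potentials, and in Chapter \ref{ch_f} we extend his function $f$. Chapter \ref{ch_asym} gives the limit of the gradient on the scale $1/n$, and Chapter \ref{ch_crit} finds the zeros of this limit from the numerical range of a $2\times2$ matrix. The main result is Theorem \ref{th_main} in Chapter \ref{ch_main}. In Chapter \ref{ch_ex} we check its hypotheses in two cases. For $t_1=0$, $0<|t_2|<\frac12$, small $t_0$ and large $n$ we get exactly $n$ peaks (Theorem \ref{th_small}), and for $h=t_3z^3$ we count them for every subcritical area (Theorem \ref{th_cubic}). Two technical proofs are in the appendix.

\section{Definitions of the Model and Known Facts}\label{ch_def}

\subsection{Potential, Kernel and Density}

Let $V$ be as in \eqref{eq_V} with $d\ge2$ and $t_d\ne0$. The substitution $z\mapsto\sqrt{t_0}\,z$ reduces the model to $t_0=1$, which we assume unless stated otherwise.

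\begin{defin}
Let $p_k$ be the orthonormal polynomials with positive leading coefficients for $\ip pq=\int_Dp\,\cc q\,\e^{-nV}\dd^2z$. The kernel and the density are
\[
K_n(w,z)=\e^{-\frac n2(V(w)+V(z))}\sum_{k<n}\cc{p_k(w)}p_k(z),\qquad \rho_n(z)=\tfrac1nK_n(z,z).
\]
A peak is a local maximum of $\rho_n$. For $|j|\le d$ we write
\[
P_j(z)=p_{n+j}(z)\,\e^{n(h(z)-|z|^2/2)}.
\]
\end{defin}

\subsection{Droplet and Cut-off}

Let
\[
\psi(w)=rw+\sum_{j=0}^{d-1}a_jw^{-j},\qquad r>0,
\]
be univalent on a neighborhood of $|w|\ge1$. We put $\Omega=\psi(\{|w|>1\})$, $E=\C\setminus\cc\Omega$ and $\phi=\psi^{-1}$. The Schwarz function $S=r/\phi+\sum_j\cc a_j\phi^j$ equals $\cc\zeta$ on $\partial E$. Let $W$ be a primitive of $S$ with $2\Re W=|\zeta|^2$ on $\partial E$, and let
\[
R(\zeta)=|\zeta|^2-2\Re W(\zeta).
\]
Near $\partial E$ we have $R\sim2\operatorname{dist}(\zeta,\partial E)^2$. Let $R_0$ be equal to $R$ on $\Omega$ and to $0$ on $\cc E$.

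\begin{defin}
The pair $(V,D)$ is admissible, with droplet $E$, if
\begin{enumerate}[\normalfont(i)]
\item $S(\zeta)=h'(\zeta)+\zeta^{-1}+O(\zeta^{-2})$ at infinity,
\item $D$ is compact with piecewise smooth boundary, $\cc E$ lies in its interior, and $R>0$ on $D\setminus\cc E$.
\end{enumerate}
\end{defin}

These are the strict variational conditions for the equilibrium measure to be uniform on $E$, see \cite{EF}. The function $\e^W$ is single-valued, and we fix $\Im W$ so that $\e^{W-h}/\zeta$ is positive at infinity.

\subsection{Orthonormal Polynomials Outside of the Droplet}

\begin{prop}\label{prop_known}
Let $(V,D)$ be admissible, let $\omega$ be the harmonic measure of $\Omega$ at infinity, and let $|j|,|k|\le d$.
\begin{enumerate}[\normalfont(i)]
\item If $\deg p\le n+d$, then $|p|^2\e^{-nV}\le Cn\|p\|^2\e^{-nR_0}$ on $D$.
\item Locally uniformly on $\Omega\cup\{\infty\}$,
\begin{equation}\label{eq_HW}
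p_{n+j}=\bigl(\tfrac n{2\pi^3}\bigr)^{1/4}\sqrt{\phi'}\,\phi^j\,\e^{n(W-h)}(1+o(1)).
\end{equation}
\item $P_k\cc{P_j}\,\dd^2z\to\phi^{k-j}\dd\omega$ weakly on $D$.
\end{enumerate}
\end{prop}

\begin{proof}
On $\cc E$, (i) is the mean value inequality on discs of radius $n^{-1/2}$. The maximum principle for $p\,\e^{-n(W-h)}\phi^{-d}$ extends it to $\Omega$, with a factor $|\phi|^{2d}$.

Extend $V$ from $D$ to a smooth function on $\C$ which exceeds $2\Re(W-h)$ on $\Omega$ and equals $|z|^2$ near infinity. By the bound just proved, the inner products over $D$ and over $\C$ differ by a relative error $O(\e^{-cn})$ on polynomials of degree at most $n+d$. So the two sets of orthonormal polynomials are exponentially close in norm, and we may apply \cite{HW}.

The main theorems of \cite{HW} state that, for $\tau=m/n$ near $1$, the polynomial $p_m$ is asymptotic to $(n/2\pi^3)^{1/4}\sqrt{\phi_\tau'}\,\e^{ng_\tau}$. This holds uniformly outside the droplet of mass $\tau$, and also in norm when the right side is cut off smoothly inside that droplet. Here $\phi_\tau$ is its exterior map and $2\Re g_\tau$ is the solution of the obstacle problem in its exterior. We have $g_1=W-h$ and $\partial_\tau g_\tau=\log\phi_\tau$ (see also \cite[Section 5.1]{Hed}). Taking $\tau=1+j/n$ gives (ii), and Laplace's method gives (iii).
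\end{proof}

\section{Gaussian Potential}\label{ch_gauss}

A translation and a rotation bring every Gaussian potential to the form $V=|z|^2-t\Re z^2$ with $0\le t<1$. In this chapter $D=\C$. For $t=0$ the density is radially decreasing.

\begin{prop}\label{prop_gauss}
Let $0<t<1$ and $n\ge1$. The critical points of $\rho_n$ are the $n$ zeros of $p_n$, which are peaks, and the $n-1$ zeros of $p_{n-1}$, which are saddle points. All are nondegenerate.
\end{prop}

\begin{proof}
Riser's formula (\cite{Riser}, \cite[Corollary 2.4]{LR}) reads
\[
\partial_z\rho_n=(1-t^2)^{-1/2}\e^{-nV}\bigl(t\,p_n\cc{p_{n-1}}-p_{n-1}\cc{p_n}\bigr).
\]
As $t<1$, this vanishes exactly when $p_np_{n-1}=0$. The $p_k$ are rescaled Hermite polynomials. Their zeros are real and simple, and $p_n'$ is a positive multiple of $p_{n-1}$. At a zero of $p_n$ the pair $(\partial_z^2\rho_n,\partial_z\partial_{\cc z}\rho_n)$ is therefore a positive multiple of $(t,-1)$. At a zero of $p_{n-1}$ it is a nonzero multiple of $(-1,t)$. The Hessian determinant is $4(|\partial_z\partial_{\cc z}\rho_n|^2-|\partial_z^2\rho_n|^2)$, which gives the claim.
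\end{proof}

\section{Identity for the Gradient of the Density}\label{ch_id}

Identities of finite rank are known for biorthogonal polynomials \cite{BEH}, and the integration by parts below is the structure relation of \cite{BK}. We keep the boundary term, because the gradient itself is exponentially small.

\begin{prop}\label{prop_id}
Let $(V,D)$ be admissible, $n\ge d$, and let $\nu$ be the outer unit normal of $D$. Then
\begin{equation}\label{eq_id}
\begin{split}
\partial_z\rho_n={}&\sum_{k<0\le j}\ip{h'p_{n+k}}{p_{n+j}}P_j\cc{P_k}-\ip{p_n}{zp_{n-1}}P_{-1}\cc{P_0}\\
&+\frac1{2n}\oint_{\partial D}|K_n(w,z)|^2\,\cc{\nu(w)}\,|\dd w| .
\end{split}
\end{equation}
Only terms with $j-k<d$ occur. The two inner products tend to $\cc a_{j-k}$ and to $r$.
\end{prop}

\begin{proof}
Put $\mathcal Dp=p'/n+h'p$. Then $\frac1n\partial_z(p\cc q\,\e^{-nV})=(\mathcal Dp\cdot\cc q-p\cdot\cc{zq})\e^{-nV}$. Expanding in the orthonormal basis we get
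\[
\partial_z\rho_n=\e^{-nV}\Bigl(\sum_{k<n}\sum_j\ip{\mathcal Dp_k}{p_j}p_j\cc{p_k}-\sum_{j<n}\sum_k\ip{p_k}{zp_j}p_j\cc{p_k}\Bigr).
\]
For $j,k<n$ the two coefficients differ by $\frac1n\int_D\partial_w(p_k\cc{p_j}\e^{-nV})\dd^2w$. These terms add up to $\frac1n\int_D\partial_w|K_n(w,z)|^2\dd^2w$, which is the boundary integral. The other terms give the first line of \eqref{eq_id}. The limits follow from Proposition \ref{prop_known}(iii), since $h'\circ\psi$ and $S\circ\psi$ have the same coefficients at positive powers of $w$.
\end{proof}

For a sequence $A=(A_j)_{j\in\mathbb Z}$ we define the limiting form
\[
G(A)=\sum_{k<0\le j}\cc a_{j-k}\cc{A_j}A_k-r\cc{A_{-1}}A_0 .
\]
With $\psi^*(x)=\cc{\psi(\cc x)}$, summation of geometric series gives
\begin{equation}\label{eq_bez}
\sum_{k<0\le j}\cc a_{j-k}\,y^jx^k-\frac ry=\frac{\psi^*(x)-\psi^*(1/y)}{1-xy}.
\end{equation}

\section{The Function $f$ for General Potentials}\label{ch_f}

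\subsection{Definitions of $f$, $T$ and $\sigma$}

For $z\in E$ let
\[
u_z(\zeta)=R_0(\zeta)-|\zeta-z|^2 .
\]
On $\Omega$ this is the harmonic function $2\Re(\zeta\cc z-W(\zeta))-|z|^2$. Its critical points there are the zeros of $S-\cc z$, which we count with multiplicity. They are the points $\psi(1/\cc y)$ with $\psi(y)=z$. If $W\circ\psi$ is continued to $\C\setminus\{0\}$ as $\log y$ plus a Laurent polynomial, the critical values are
\begin{equation}\label{eq_critval}
u_z(\psi(1/\cc y))=2\Re(W\circ\psi)(y)-|z|^2 ,
\end{equation}
because both sides vanish for $|y|=1$ and have the same differential in $y$.

By a loop we mean a piecewise smooth Jordan curve in $\Omega$ which surrounds $E$. We select the relevant saddle points by the usual minimax rule of the method of steepest descent \cite[Chapter 5]{dB}.

\begin{defin}\label{def_f}
For $z\in E$ let $f(z)=\inf_\gamma\max_\gamma u_z$, where $\gamma$ runs over all loops. The cut-off $D$ is wide if, for every $z\in E$, the closed disc $B_z$ with center $z$ and radius $\sqrt{-f(z)}$ lies in the interior of $D$.
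\end{defin}

Loops near $\partial E$ show that $f<0$. Also $f>-\infty$, since $u_z$ is bounded below on some ray from $z$.

\begin{defin}
A descent loop for $z$ is a loop on which $u_z$ attains its maximum only at critical points of $u_z$, and which near each of them consists of two arcs of steepest descent. These points are the passes of $z$. The skeleton $T$ is the set of $z\in E$ whose passes have total multiplicity at least two. We call $z\in T$
\begin{itemize}
\item an arc point if its passes are two simple ones, $\zeta_+$ and $\zeta_-$,
\item a tip if its only pass $\zeta$ is a double one,
\item a junction if its passes are three simple ones which are not collinear.
\end{itemize}
\end{defin}

\begin{defin}
At an arc point and at a tip, respectively, we put
\begin{equation}\label{eq_sigma}
\sigma(z)=\chi\,\frac{|\zeta_+-z|+|\zeta_--z|}{|\zeta_+-\zeta_-|},\qquad
\sigma(z)=\frac{2|\zeta-z|\,|\phi'(\zeta)|}{|\phi(\zeta)|^2-1},
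\end{equation}
where $\chi=|\phi(\zeta_+)-\phi(\zeta_-)|/|\phi(\zeta_+)\cc{\phi(\zeta_-)}-1|$ is the pseudo-hyperbolic distance of $\zeta_\pm$ in $\Omega\cup\{\infty\}$.
\end{defin}

\subsection{Properties of $f$}

The next lemma is proved in Appendix \ref{app_loops}.

\begin{lemma}\label{lemma_loops}
Assume that $(V,D)$ is admissible and $D$ is wide, or that no outer normal ray of $\partial E$ meets $E$. Then every $z\in E$ has a descent loop.

If $z$ and $\psi$ are changed slightly, where $\psi$ may acquire further small coefficients, there is a descent loop which agrees with the old one outside small discs around the old passes. The maximum on it changes slightly, and its passes lie in these discs.
\end{lemma}

\begin{prop}\label{prop_f}
Under either hypothesis of Lemma \ref{lemma_loops} the following holds.
\begin{enumerate}[\normalfont(i)]
\item The maximum on a descent loop is $f(z)$, and the passes do not depend on the loop.
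\item If the passes of $z_*$ are simple, continue them to critical points $\zeta_i(z)$ and put $f_i(z)=u_z(\zeta_i(z))$. Then $\partial_{\cc z}f_i=\zeta_i-z$. Near $z_*$ we have $f=\max_if_i$, and the passes of $z$ are the $\zeta_i(z)$ with $f_i(z)=f(z)$.
\item Near $\partial E$ there is one simple pass, $\cc{S(z)}$, and $f=-R$. The set $T$ is compact.
\item $f+|z|^2$ is continuous and subharmonic, and $\mu=\frac1{4\pi}\Delta(f+|z|^2)$ is a probability measure on $T$. Near an arc point, $T$ is an analytic arc perpendicular to $\zeta_+-\zeta_-$, and
\begin{equation}\label{eq_mu}
\dd\mu=\tfrac1{2\pi}|\zeta_+-\zeta_-|\,|\dd z| .
\end{equation}
\item Let $\Sigma\subset E$ be compact and nowhere dense, let it contain the critical values of $\psi$, and let $E\setminus\Sigma$ be connected. Suppose that $\Re W$ extends continuously to $E$ and harmonically to $E\setminus\Sigma$, and that for $z\in\Sigma$ no critical value of $u_z|_\Omega$ exceeds $-R(z)$. Then $f=-R$ on $E$, and off $\Sigma$ the only pass is $\cc{S(z)}$.
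\end{enumerate}
\end{prop}

\begin{proof}
(i) Let $c$ be the maximum on a descent loop, and let $\zeta_1$ be a critical point of multiplicity $m_1$. Take a polynomial $g$ with $g(\zeta_1)=1$ which vanishes to high order at the other critical points. By the method of steepest descent,
\[
\Bigl|\oint\e^{n(\zeta\cc z-W-|z|^2/2)}g\,\dd\zeta\Bigr|\asymp n^{-1/(m_1+1)}\e^{nc/2}
\]
if $\zeta_1$ is a pass. The two arcs at $\zeta_1$ are distinct, so their contributions do not cancel. If $\zeta_1$ is not a pass, the integral is $O(n^{-1}\e^{nc/2})$. The integral is the same for all loops, and both claims follow.

(ii) This follows from (i) and the second part of Lemma \ref{lemma_loops}.

(iii) For $z_0\in\partial E$ the function $-|\zeta-z_0|^2$ has a unique and nondegenerate maximum on $\partial E$. For $z\in E$ near $z_0$ the same is therefore true of $u_z$ on the level curve of $|\phi|$ through the critical point $\cc{S(z)}$, and the maximum lies at that point. A local change turns this curve into a descent loop, and \eqref{eq_critval} gives $f=-R$. The argument is uniform under small changes of $\psi$. By Lemma \ref{lemma_loops} the total multiplicity is upper semicontinuous, so $T$ is compact.

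(iv) Continuity follows from Lemma \ref{lemma_loops}. The functions $f_i+|z|^2$ are harmonic. So $f+|z|^2$ is subharmonic off the finitely many critical values of $\psi$, which are removable. By (iii) the total mass of $\mu$ is $\operatorname{area}(E)/\pi=1$. The gradient of $f_+-f_-$ is $2(\zeta_+-\zeta_-)$, which gives the rest.

(v) The function $f+R$ is subharmonic on $E\setminus\Sigma$. It is nonpositive on $\Sigma$, because $f(z)$ is a critical value, and it vanishes near $\partial E$. By the strong maximum principle it vanishes identically. Off $\Sigma$ the passes are simple and $f$ is smooth, so (ii) leaves only one.
\end{proof}

\begin{remark}\label{rem_ellipse}
For the ellipse $\psi=r(w+t/w)$ with $0<t<1$, take for $\Sigma$ the focal segment. There the two roots $y$ are conjugate and of modulus $\sqrt t$, so (v) applies by \eqref{eq_critval}. Thus $f$ is Riser's function and $T=\Sigma$. Every pass satisfies $\sqrt t\le|\phi(\zeta)|^{-1}<1$, with equality on $T$.
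\end{remark}

\section{Asymptotics of the Identity}\label{ch_asym}

In Chapters \ref{ch_asym}--\ref{ch_main} the pair $(V,D)$ is admissible and $D$ is wide.

\subsection{Inside of the Droplet}

We fix $z_*\in E$ with a descent loop $\gamma$, put $f_*=f(z_*)$, and define
\[
\Lambda_z(g)=\oint_\gamma\e^{n(\zeta\cc z-W(\zeta)-|z|^2/2)}g(\zeta)\,\dd\zeta .
\]

\begin{prop}\label{prop_inside}
There are $\epsilon>0$, a constant $c_0\neq0$ and holomorphic functions $b_{n,j}$, which converge to $\sqrt{\phi'}\,\phi^{-j-1}$ uniformly on a neighborhood of $\gamma$, so that uniformly for $z$ near $z_*$
\begin{align}
\cc{P_j(z)}&=c_0n^{3/4}\Lambda_z(b_{n,j})+O(\e^{n(f_*-\epsilon)/2}),\label{eq_inside}\\
\max_{w\in\partial D}|K_n(w,z)|&=O(\e^{n(f_*-\epsilon)/2}).\label{eq_wall}
\end{align}
\end{prop}

\begin{proof}
On $B_{z_*}\cap\Omega$ we have $R>0$ and so $u_{z_*}>f_*$. Hence $B_{z_*}$ lies inside $\gamma$. Choose $s$ with $s^2>-f_*$ so that, for $z$ near $z_*$, the disc $|w-z|\le s$ lies in $D$ and inside $\gamma$. Let $e_z(w)=\e^{n(w\cc z-h(w)-|z|^2/2)}$ on and inside $\gamma$, and $e_z=0$ outside. Then $|e_z(w)|^2\e^{-nV(w)}\le\e^{-n|w-z|^2}$. The mean value property on the disc, and the Cauchy-Schwarz inequality off it, give for every polynomial $p$
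\begin{equation}\label{eq_repr}
p(z)\e^{n(h(z)-|z|^2/2)}=\tfrac n\pi\ip p{e_z}+O(n\e^{-ns^2/2}\|p\|).
\end{equation}

Let $m=n+j$. By \eqref{eq_HW}, $p_m$ has no zeros on or outside $\gamma$ for large $n$. Hermite's interpolation formula gives, off $\gamma$,
\[
e_z=L_m+p_mI_m,\qquad I_m(w)=\frac1{2\pi i}\oint_\gamma\frac{e_z(\zeta)}{p_m(\zeta)}\frac{\dd\zeta}{\zeta-w},
\]
where $L_m$ is a polynomial of degree less than $m$. Put $M=\e^{n(f_*/2+C|z-z_*|)}$. By \eqref{eq_HW} and Cauchy's estimate, $e_z/p_m$ is bounded by $CM$ on $\gamma$ and has Lipschitz constant at most $CnM$ there. Subtracting its value at the point of $\gamma$ nearest to $w$, we find $|I_m(w)|\le CnM$ for all $w\notin\gamma$.

By orthogonality $\ip{e_z}{p_m}=\int_DI_m|P_j|^2\dd^2w$. Let $D_0\subset D$ be a small closed neighborhood of $\cc E$ inside $\gamma$. By Proposition \ref{prop_known}(i), $D\setminus D_0$ contributes $O(M\e^{-cn})$. On $D_0$ we exchange the integrals. Together with \eqref{eq_repr} this gives \eqref{eq_inside}, with
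\[
b_{n,j}(\zeta)=\Bigl(\frac n{2\pi^3}\Bigr)^{1/4}\frac{\e^{n(W(\zeta)-h(\zeta))}}{p_m(\zeta)}\int_{D_0}\frac{|P_j(w)|^2}{\zeta-w}\,\dd^2w .
\]
The last integral tends to $\int\dd\omega(w)/(\zeta-w)=\phi'/\phi$, so $b_{n,j}$ has the stated limit.

Let $k_z$ be the polynomial of degree less than $n$ which represents the left side of \eqref{eq_repr} on such polynomials. Then $|k_z(w)|\e^{-nV(w)/2}=|K_n(w,z)|$. From \eqref{eq_repr} and $\|e_z-L_n\|\le CnM$ we get $\|k_z-\frac n\pi L_n\|\le Cn^2M$. We apply Proposition \ref{prop_known}(i) to this difference and to $p_n$, and use $L_n=e_z-p_nI_n$. The result is
\[
|K_n(w,z)|\le Cn^3\bigl(\e^{-n|w-z|^2/2}+M\e^{-nR_0(w)/2}\bigr),\qquad w\in D.
\]
On $\partial D$ we have $|w-z|\ge s$ and $R_0\ge c>0$, which proves \eqref{eq_wall}.
\end{proof}

\subsection{Near the Boundary of the Droplet}

\begin{prop}\label{prop_edge}
There is a neighborhood of $\partial E$ on which \eqref{eq_HW} holds uniformly and on which $\rho_n$ has no critical point for large $n$.
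\end{prop}

\begin{proof}
On the curve $|\phi|=1-\eta$ with $\eta$ small, \eqref{eq_inside}, Proposition \ref{prop_f}(iii) and the saddle point method give $P_j=O(n^{1/4}\e^{-nR/2})$. So the quotient of $p_{n+j}$ and the main term in \eqref{eq_HW} is bounded on $|\phi|\ge1-\eta$. By Vitali's theorem it tends to $1$ uniformly on $|\phi|\ge1-\eta/2$. (This also follows from \cite{Hed}.)

For $w\in\partial D$ we have $|K_n(w,z)|^2\le K_n(w,w)K_n(z,z)\le Cn^2\e^{-nR(w)}$. Close to $\partial E$, \eqref{eq_id} therefore becomes
\[
\partial_z\rho_n=\sqrt{\tfrac n{2\pi^3}}\,|\phi'|\,\e^{-nR}\bigl(G((\cc\phi^{\,j})_j)+o(1)\bigr).
\]
By \eqref{eq_bez}, the value of $G$ on $\partial E$ is $-\cc{\phi\,\psi'(\phi)}\ne0$.
\end{proof}

\subsection{The Gradient in a Scaled Limit}

Let $\zeta_i$ be the passes of $z_*$, with multiplicities $m_i$.

\begin{defin}
Let $\cH$ be the space of functionals $\ell(g)=\sum_i\sum_{k<m_i}c_{ik}g^{(k)}(\zeta_i)$, with the norm and the operator
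\[
\|\ell\|^2=\sum_{j\ge0}|\ell(\phi^{-j})|^2,\qquad (Z\ell)(g)=\ell(\zeta g).
\]
Further let $N_n(z)=\bigl(\sum_{0\le k<\dim\cH}|\Lambda_z(\zeta^k)|^2\bigr)^{1/2}$.
\end{defin}

The eigenvectors of $Z$ are the multiples of the evaluations at the $\zeta_i$. These evaluations have the Gram matrix $(1-x_i\cc x_k)^{-1}$, where $x_i=1/\phi(\zeta_i)$. In what follows a sequence may be indexed by any infinite set of $n$. The next lemma is proved in Appendix \ref{app_int}.

\begin{lemma}\label{lemma_int}
Let $z_n\to z_*$. Then $N_n(z_n)=\e^{nf_*/2+o(n)}$. Along a subsequence there is $\ell_0\in\cH\setminus\{0\}$ so that $\Lambda_{z_n}(g_n)/N_n(z_n)\to\ell_0(g)$ whenever holomorphic functions $g_n$ converge to $g$ uniformly on a fixed neighborhood of $\gamma$.
\end{lemma}

\begin{prop}\label{prop_scaled}
Let $z_n\to z_*$. Along a subsequence there are $\ell\in\cH\setminus\{0\}$ and positive numbers $\kappa_n=\e^{nf_*+o(n)}$ so that
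\begin{equation}\label{eq_scaled}
\kappa_n^{-1}(\partial_z\rho_n)(z_n+\xi/n)\to-\partial_\xi F(\xi),
\end{equation}
where
\[
F(\xi)=\|\ell_\xi\|^2,\qquad \ell_\xi=\e^{\cc\xi(Z-z_*)}\ell .
\]
The convergence is locally uniform on $\C^2$ when $\xi$ and $\cc\xi$ are taken as independent variables.
\end{prop}

\begin{proof}
Put $\ell(g)=\ell_0(\sqrt{\phi'}\,\phi^{-1}g)$ and $\kappa_n=|c_0|^2n^{3/2}N_n(z_n)^2$. We have
\[
\Lambda_{z_n+\xi/n}(g)=\e^{-\Re(\cc z_n\xi)-|\xi|^2/2n}\Lambda_{z_n}(\e^{\zeta\cc\xi}g).
\]
So \eqref{eq_inside} and Lemma \ref{lemma_int} give, up to a factor of modulus one which does not depend on $j$,
\begin{equation}\label{eq_Plimit}
\kappa_n^{-1/2}\,\cc{P_j(z_n+\xi/n)}\to A_j:=\ell_\xi(\phi^{-j}).
\end{equation}
By \eqref{eq_id} and \eqref{eq_wall}, the left side of \eqref{eq_scaled} tends to $G(A)$.

Take $x=1/\phi(\zeta)$ and $y=1/\cc{\phi(\zeta')}$ in \eqref{eq_bez}. The right side becomes $(S(\zeta)-\cc{\zeta'})\sum_{j\ge0}x^jy^j$. We get $G(A)$ by applying $\ell_\xi$ in $\zeta$ and its conjugate in $\zeta'$. As $\ell_\xi$ annihilates all multiples of $S-\cc z_*$, we may replace $S(\zeta)$ by $\cc z_*$. Thus
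\[
G(A)=-\ip{\ell_\xi}{(Z-z_*)\ell_\xi}=-\partial_\xi F .
\]

If $\cc z$ is replaced by an independent variable $\cc{z'}$ in \eqref{eq_id}, the products become $P_j(z)\cc{P_k(z')}$ and $K_n(w,z)\cc{K_n(w,z')}$, times factors of modulus $\e^{n|z-z'|^2/2}$. The left side of \eqref{eq_scaled} is therefore locally bounded on $\C^2$, and Vitali's theorem completes the proof.
\end{proof}

\begin{remark}\label{rem_coeff}
If the passes of $z_*$ are simple, the saddle point method shows that the coefficients of $\ell$ are limits of numbers comparable to $\e^{n(f_i(z_n)-f(z_n))/2}$.
\end{remark}

\section{Critical Points in the Scaled Limit}\label{ch_crit}

Because of the sign in \eqref{eq_scaled}, peaks of $\rho_n$ correspond to minima of $F$.

\subsection{One Pass}

\begin{lemma}\label{lemma_one}
If $\ell$ is an eigenvector of $Z$, then $F$ has no critical point. Otherwise $\Delta\log F>0$ everywhere.
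\end{lemma}

\begin{proof}
Differentiation gives
\begin{equation}\label{eq_ray}
\partial_{\cc\xi}\log F=\frac{\ip{Z\ell_\xi}{\ell_\xi}}{\|\ell_\xi\|^2}-z_*,\qquad
\partial_\xi\partial_{\cc\xi}\log F=\frac{\|Z\ell_\xi\|^2}{\|\ell_\xi\|^2}-\frac{|\ip{Z\ell_\xi}{\ell_\xi}|^2}{\|\ell_\xi\|^4}.
\end{equation}
The eigenvalues of $Z$ lie in $\Omega$, so they differ from $z_*$. The second claim is the Cauchy-Schwarz inequality.
\end{proof}

We say that a critical point of $F$ has finite multiplicity if it is an isolated common zero of $\partial_\xi F$ and $\partial_{\cc\xi}F$ in $\C^2$. By Rouch\'e's theorem in $\C^2$, only a bounded number of rescaled critical points of $\rho_n$ can converge to such a point. To a nondegenerate one exactly one converges, and it is nondegenerate as well.

\subsection{Two Passes}

\begin{lemma}\label{lemma_two}
Let $\ell$ lie in the span $\cH'$ of the evaluations at two passes $\zeta_\pm$, or of the value and the derivative at one pass $\zeta$. Assume that $\ell$ is not an eigenvector, and let $\sigma$ be given by \eqref{eq_sigma} with $z=z_*$.

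Then every critical point of $F$ has finite multiplicity. If $\sigma>1$ there is none. If $\sigma<1$, all are nondegenerate, and in the case of two passes the minima and the saddle points each form one arithmetic progression with step $2\pi i/(\cc\zeta_+-\cc\zeta_-)$.
\end{lemma}

\begin{proof}
The orthogonal projections $\Pi$ onto the lines of $\cH'$ form a sphere in the three-dimensional space of Hermitian operators with trace one. Let $\Pi_\xi$ project onto $\ell_\xi$. In passing from $\ell$ to $\ell_\xi$, the ratio of the two coefficients is multiplied by $\e^{(\zeta_+-\zeta_-)\cc\xi}$ in the first case and shifted by $\cc\xi$ in the second. So $\xi\mapsto\Pi_\xi$ is a covering of the sphere minus the eigenprojections. By \eqref{eq_ray}, $\xi$ is critical exactly when $\operatorname{Tr}(Z\Pi_\xi)=z_*$.

The affine map $\Pi\mapsto\operatorname{Tr}(Z\Pi)$ sends the sphere onto the numerical range of $Z|_{\cH'}$. By the elliptical range theorem \cite{Li}, this is a filled ellipse whose foci are the eigenvalues. Its minor axis is the modulus of the off-diagonal entry of $Z|_{\cH'}$ in an orthonormal triangular form.

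In the first case the Gram matrix shows that the angle between the eigenvectors has sine $\chi$. The minor axis is then $|\zeta_+-\zeta_-|\sqrt{1-\chi^2}/\chi>0$, and the major axis is $|\zeta_+-\zeta_-|/\chi$. In the second case let $\delta$ and $\delta'$ be the value and the derivative at $\zeta$, so that $Z\delta'=\zeta\delta'+\delta$. The ellipse is a disc around $\zeta$ with diameter
\[
\frac{\|\delta\|}{\operatorname{dist}(\delta',\C\delta)}=\frac{|\phi(\zeta)|^2-1}{|\phi'(\zeta)|}.
\]
In both cases $z_*$ lies inside if $\sigma<1$ and outside if $\sigma>1$.

The affine map has rank two, so the equation $\operatorname{Tr}(Z\Pi)=z_*$ defines a real line. Even after complexification this line meets the sphere in at most two points, which gives the finite multiplicity. For $\sigma>1$ there is no real intersection. For $\sigma<1$ there are two, and at these the map from the sphere to the plane is a local diffeomorphism with opposite orientations. So the Hessian determinant of $\log F$ is negative over one of them and positive over the other. Over the latter we have minima, by Lemma \ref{lemma_one}.
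\end{proof}

\subsection{Three Passes}

\begin{lemma}\label{lemma_three}
If $z_*$ is a junction, every critical point of $F$ has finite multiplicity.
\end{lemma}

\begin{proof}
By Lemmas \ref{lemma_one} and \ref{lemma_two} we may assume that the three coefficients $c_k$ of $\ell$ are nonzero. With $\lambda_k=\zeta_k-z_*\ne0$, and with $\eta$ in place of $\cc\xi$,
\[
F(\xi,\eta)=\sum_kv_k(\xi)\e^{\lambda_k\eta},\qquad v_k(\xi)=\sum_j\frac{\cc c_jc_k}{1-\cc x_jx_k}\,\e^{\cc\lambda_j\xi}.
\]

First, $F$ is not constant on any complex line. If the line has direction $(\alpha,\beta)$ with $\alpha\beta\ne0$, the frequencies are $\alpha\cc\lambda_j+\beta\lambda_k$. Each vertex of their convex hull comes from a single pair $(j,k)$, so its term does not cancel. If $\xi$ is constant on the line, all $v_k(\xi)$ would have to vanish, which is impossible because the Gram matrix is invertible. The case of constant $\eta$ is symmetric.

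Suppose that $\partial_\xi F=\partial_\eta F=0$ along a complex curve. Then $F$ is constant on it, so a piece of it is a graph $\eta(\xi)$ which is not affine. On this piece the vector $(\e^{\lambda_k\eta})_k$ is annihilated by the rows $(v_k')_k$ and $(\lambda_kv_k)_k$.

These rows are independent for generic $\xi$. Otherwise $v_k'/(\lambda_kv_k)$ would not depend on $k$. The exponential sum $v_1$ has a zero, and the residues there would make all $\lambda_k/\lambda_1$ real, although the passes are not collinear.

So the functions $g_k=\e^{(\lambda_k-\lambda_3)\eta(\xi)}$, $k=1,2$, are quotients of exponential sums. They extend to meromorphic functions of order at most one, with
\[
\frac{g_1'}{(\lambda_1-\lambda_3)g_1}=\frac{g_2'}{(\lambda_2-\lambda_3)g_2}.
\]
As $(\lambda_1-\lambda_3)/(\lambda_2-\lambda_3)$ is not real, the residues show that $g_1$ has neither zeros nor poles. By Hadamard's theorem $\eta(\xi)$ is affine, a contradiction.
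\end{proof}

\section{Peaks for General Potentials}\label{ch_main}

\subsection{Estimation of the Number of Critical Points}

\begin{lemma}\label{lemma_count}
Let $z_*$ be an arc point, a tip or a junction. There is $C$ so that, for all small $\epsilon>0$, the disc $|z-z_*|<\epsilon$ contains at most $C\epsilon n+o(n)$ critical points of $\rho_n$.
\end{lemma}

\begin{proof}
The function $U_n=\log N_n+n|z|^2/2$ is subharmonic. We claim that there is $C$ with the following property. If $n\ge C$ and $z$ is a critical point with $|z-z_*|\le1/C$, then at most $C$ critical points lie within $2/n$ of $z$, and the disc of radius $1/n$ around $z$ has mass at least $1/C$ for $\Delta U_n$.

If not, we get critical points $z_n\to z_*$ which violate this with $C\to\infty$, and we apply Proposition \ref{prop_scaled}. As $0$ is a critical point of $F$, neither $\ell$ nor $\ell_0$ is an eigenvector. Lemmas \ref{lemma_two} and \ref{lemma_three} bound the number of critical points within $2/n$ of $z_n$. Moreover
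\[
U_n(z_n+\xi/n)-U_n(z_n)\to\tfrac12\log\sum_k|\ell_0(\zeta^k\e^{\zeta\cc\xi})|^2
\]
locally uniformly. The limit is strictly subharmonic, by the computation \eqref{eq_ray} for another Hermitian norm. So the mass stays bounded below, and the claim is proved.

We have $N_n(z)\le C\e^{n(f_*/2+C|z-z_*|)}$ and $N_n(z_*)=\e^{nf_*/2+o(n)}$. By Jensen's formula the disc of radius $2\epsilon$ around $z_*$ has mass at most $C\epsilon n+o(n)$. It remains to apply the claim to a maximal $2/n$-separated set of critical points.
\end{proof}

\subsection{Distribution of the Peaks}

\begin{defin}
We call $V$ regular if every point of $T$ is an arc point, a tip or a junction, and if $\sigma=1$ at only finitely many points.
\end{defin}

\begin{theorem}[Distribution of Peaks]\label{th_main}
Let $(V,D)$ be admissible and let $D$ be wide. There is a neighborhood $U$ of $\cc E$ with the following properties as $n\to\infty$.
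\begin{enumerate}[\normalfont(i)]
\item The critical points of $\rho_n$ in $U$ approach $T$ uniformly. For large $n$ none of them is a local minimum.
\item An arc point or tip with $\sigma>1$ has a neighborhood which contains no critical point for large $n$.
\item An arc point with $\sigma<1$ has a neighborhood in which, for large $n$, all critical points are nondegenerate and lie within $O(1/n)$ of $T$. There the counting measures of the peaks and of the saddle points, divided by $n$, both converge vaguely to $\mu$.
\item If $V$ is regular, then weakly
\[
\frac1n\sum_{\text{peaks }z\in U}\delta_z\to\mathbf 1_{\{\sigma<1\}}\,\mu .
\]
In particular the number of peaks in $U$ is $\mu(\sigma<1)\,n+o(n)$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $U$ be the union of $E$ and the neighborhood from Proposition \ref{prop_edge}. Any sequence of critical points in $U$ has a subsequence $z_n\to z_*\in E$ to which Proposition \ref{prop_scaled} applies, and $0$ is then a critical point of $F$. By Lemma \ref{lemma_one} we have $\dim\cH\ge2$ and $\Delta F(0)>0$. So $z_*\in T$, and $\Delta\rho_n(z_n)<0$ for large $n$. This proves (i), and Lemma \ref{lemma_two} gives (ii).

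For (iii) take a small neighborhood in whose closure $T$ is an arc of arc points with $\sigma<1$. There $|f_+-f_-|$ is comparable to the distance from $T$. By Remark \ref{rem_coeff}, $\ell$ is an eigenvector if $n\operatorname{dist}(z_n,T)\to\infty$, and it is not if this quantity stays bounded. By Lemmas \ref{lemma_one} and \ref{lemma_two}, the critical points lie within $O(1/n)$ of $T$ and are nondegenerate.

Fix $L>0$ and consider a subarc of length $L/n$ at $z\in T$. For large $n$, uniformly in $z$, the number of peaks which project onto it differs from $L|\zeta_+(z)-\zeta_-(z)|/2\pi$ by at most $3$. Indeed, a sequence of exceptions would contradict Lemma \ref{lemma_two}, whose progression is parallel to $T$. We sum over such subarcs, let $n\to\infty$ and then $L\to\infty$, and obtain \eqref{eq_mu}. The saddle points are counted in the same way.

For (iv), note that the tips are critical values of $\psi$. The junctions are isolated by Proposition \ref{prop_f}(ii), and by Lemma \ref{lemma_loops} they cannot accumulate at a tip or an arc point. So (i)--(iii) give the convergence away from a finite set. By Lemma \ref{lemma_count} no mass collects at this set. The measure $\mu$ gives it no mass either, since the gradient of $f$ is bounded.
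\end{proof}

\begin{remark}
We expect regular potentials to be generic, but we do not prove it. Parts (i)--(iii) do not need regularity. We make no claim about cut-offs which are not wide, or about critical points in $D\setminus U$.
\end{remark}

\section{Small Area and the Cubic Potential}\label{ch_ex}

\subsection{Potentials with Small $t_0$}

\begin{theorem}\label{th_small}
Let $t_1=0$ and $0<|t_2|<\frac12$, and let $t_3,\dots,t_d$ be arbitrary. Let $D$ be a compact neighborhood of $0$ with piecewise smooth boundary, so that $|z|^2-2\Re h>0$ on $D\setminus\{0\}$. If $t_0$ is small enough and $n\ge n_0(t_0)$, then the critical points of $\rho_n$ in the closed droplet are exactly $n$ peaks and $n-1$ saddle points, all nondegenerate.
\end{theorem}

\begin{proof}
We rotate so that $t=2t_2>0$ and rescale to area $\pi$. By \cite[Theorem 5.3]{EF} and its proof, the map $\psi$ exists for small $t_0$, and its coefficients tend to those of the ellipse in Remark \ref{rem_ellipse}. On any fixed disc we have $R>0$ off $\cc E$ for small $t_0$, because this holds for the ellipse \cite[Lemma 4.1]{LR} and $R\sim2\operatorname{dist}^2$ uniformly. On the rest of the rescaled cut-off $R\ge c|\zeta|^2-2\log|\zeta|-C>0$. So the pair is admissible.

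By Lemma \ref{lemma_loops}, Proposition \ref{prop_f}(iii) and compactness, $f$ and the passes are uniformly close to those of the ellipse. Hence the rescaled cut-off is wide, and every pass satisfies $\frac34\sqrt t<|\phi(\zeta)|^{-1}<1$. At each $z_*\in T$ we have $\dim\cH=2$.

For such $z_*$ put $x_\pm=1/\phi(\zeta_\pm)$, where the two may coincide. For $\ell\in\cH$ the sequence $A_j=\ell(\phi^{-j})$ satisfies
\[
A_{j+1}=(x_++x_-)A_j-x_+x_-A_{j-1}.
\]
So $X=A_0/A_{-1}$ is a coordinate on the sphere of lines in $\cH$, and the eigenvectors lie at $X=x_\pm$. Uniformly in $z_*$, the function $G(A)/(|A_0|^2+|A_{-1}|^2)$ on the sphere is $C^1$-close to
\[
r\,\frac{t\cc X-X}{1+|X|^2}.
\]
It therefore has exactly two zeros, both nondegenerate, one near $0$ and one near $\infty$. The signs of the Jacobians are those in Proposition \ref{prop_gauss}. So the first zero gives the minima of $F$ and the second gives its saddle points.

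By \eqref{eq_Plimit}, the conjugate of $p_n/p_{n-1}$ at $z_n+\xi/n$ tends to $X(\ell_\xi)$, and $A_0$ and $A_{-1}$ have no common zero. For every $z_*\in E$ this limit is either a constant of modulus between $\frac34\sqrt t$ and $1$, or a covering of the sphere minus $\{x_\pm\}$. Near $\partial E$ the quotient tends to $\phi$. By compactness the following holds for large $n$.

The polynomials $p_n$ and $p_{n-1}$ have no common zero in $\cc E$. Each component of $\{|p_n/p_{n-1}|<\frac12\sqrt t\}$ which meets $\cc E$ lies in $E$ and contains exactly one zero of $p_n$, which is simple, and exactly one critical point, which is a nondegenerate peak. The same holds for $\{|p_n/p_{n-1}|>2\}$, with a zero of $p_{n-1}$ and a saddle point. There are no other critical points in $\cc E$. By \eqref{eq_HW} and Proposition \ref{prop_edge}, all zeros of $p_n$ and $p_{n-1}$ lie in $E$, and the theorem follows.
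\end{proof}

\subsection{Cubic Potential}

Let $h=t_3z^3$ with $t_3>0$ and $t_0=1$. The subcritical droplets are given by
\[
\psi(w)=r(w+aw^{-2}),\qquad r=(1-2a^2)^{-1/2},\qquad 3t_3=a/r,\qquad 0<a<\tfrac12 .
\]
Cusps form at $a=\frac12$. If $t_3$ is fixed and $t_0$ varies instead, the ratio of the area to the critical area is $8a^2(1-2a^2)$.

\begin{theorem}[Two Transitions]\label{th_cubic}
Let $a'=0.1588\ldots$ be the real root of $(1-2a)^3=2a$, and let $a''=\sqrt5-2=0.2360\ldots$ For every $0<a<\frac12$ there are wide admissible cut-offs. For each of them the number of peaks in the droplet is $\Theta(a)n+o(n)$, where $\Theta=1$ for $a\le a'$ and $\Theta=0$ for $a\ge a''$. For $a'<a<a''$ we have $0<\Theta<1$ and
\[
\Theta(a)=1-\frac{3\theta}\pi+\frac{(1-2a^2\cos^2\theta)\sin3\theta}{\pi(1-2a^2)\cos\theta},
\]
where $\theta\in(0,\frac\pi3)$ is given by $2a\cos\theta=\bigl(\frac{\sqrt{5-8a}-1}2\bigr)^{3/2}$.

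For $a>a''$ the number of critical points in $\cc E$ is bounded, and they lie within $O(1/n)$ of the origin.
\end{theorem}

\begin{proof}
\emph{1.~Descent loops.} The outer normal ray at $\psi(w)$, $|w|=1$, consists of the points $r((1+\tau)w+a(1-2\tau)w^{-2})$ with $\tau>0$. If such a point were equal to $\psi(w\e^{i\alpha})$, comparing moduli would give
\[
\tau^2+2(1+\tau)(1-\cos\alpha)=4a^2\bigl(\tau^2+(1-2\tau)\sin^2\alpha\bigr).
\]
This is impossible, as $4a^2<1$ and $\sin^2\alpha\le2(1-\cos\alpha)$. So Proposition \ref{prop_f} applies without reference to a cut-off.

\emph{2.~The skeleton.} Let $\Gamma$ consist of the arc
\[
y=q\e^{i\theta},\qquad q^3=2ac,\qquad c=\cos\theta,\qquad|\theta|\le\tfrac\pi3,
\]
and its rotations by $\pm2\pi/3$. On this arc $z=\psi(y)=rq(2c-\frac1{2c})$ is real. So $\psi(\Gamma)$ is a star $\Sigma$ with three arms, whose ends are the critical values of $\psi$. By the argument principle, $\psi$ maps the exterior of $\Gamma$ conformally onto $\C\setminus\Sigma$. Thus $\Re W$ extends harmonically to $\C\setminus\Sigma$, and by symmetry continuously to $\Sigma$.

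For $z$ on the real arm the three roots are $y$, $\cc y$ and $-a/q^2$. They give critical points $\zeta_+$, $\zeta_-=\cc\zeta_+$ and $\zeta_3<0$, where
\begin{equation}\label{eq_zeta}
\Re\zeta_+=\frac{rc}q\,(1-2a^2+4a^2c^2)>0,\qquad \Im\zeta_+=\frac rq\,(1-q^6)\sin\theta .
\end{equation}
The three critical values agree at $z=0$. Along the arm, the value at $\zeta_3$ minus the value at $\zeta_\pm$ has derivative $2(\zeta_3-\Re\zeta_+)<0$. So Proposition \ref{prop_f}(v) applies by \eqref{eq_critval}. The set of passes shares the symmetries of $z$. Hence $T=\Sigma$, the origin is a junction, the ends are tips, and all other points of $T$ are arc points.

\emph{3.~A wide cut-off.} Let $D_*$ be the closed region bounded by the curve $\psi(1/\cc y)$, $y\in\Gamma$. For $s>1$ we compute
\[
\partial_sR(\psi(s\e^{i\theta}))=2r^2s^{-5}(s^2-1)\bigl[s^4+2a^2(s^2+1)-as(s^4+s^2+2)\cos3\theta\bigr].
\]
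Up to rotation, $D_*\setminus\cc E$ corresponds to $|\theta|\le\frac\pi3$ and $2as^3\cos\theta\le1$. If $2as^3\le1$, the bracket is at least $(s^3-2a)(s-a-as^2)>0$. If $2as^3>1$, we use $2a^2>\frac12s^{-6}$ and $a\cos3\theta\le a\cos\theta\le\frac12s^{-3}$. The bracket then exceeds
\[
\tfrac12s^{-6}(s^2-1)^2(2s^6+3s^4+3s^2+1)>0 .
\]
So $R>0$ on $D_*\setminus\cc E$.

Next, $D_*$ contains the convex hull of the passes of every $z\in E$. This is clear off $\Sigma$. By \eqref{eq_zeta}, $\Re\zeta_+$ increases with $c$. So the chords $[\zeta_-,\zeta_+]$ and their rotations fill three caps on the sides of the triangle formed by the passes of $0$. The union of the caps and the triangle is compact and has its boundary in $\partial D_*$, so it lies in $D_*$.

Let $w\notin D_*$. The function $|z-w|^2+f(z)$ is continuous on $\cc E$ and positive on $\partial E$. By Proposition \ref{prop_f}(ii), at an interior minimum $w$ would lie in the convex hull of the passes. This includes the tips, where $f$ is differentiable because its gradient has a limit. So the function is positive on $\cc E$, which means that $B_z\subset D_*$ for all $z$. Any small smooth closed neighborhood of $D_*$ is therefore admissible and wide.

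\emph{4.~The value of $\sigma$.} On the real arm $\chi=|y-\cc y|/|1-y^2|$, and \eqref{eq_zeta} gives
\[
\sigma^2=\frac{4q^2\sin^2\theta+(1-q^2)^2\beta^2}{4q^2\sin^2\theta+(1-q^2)^2},\qquad
\beta=\frac{q\bigl(2c^2-q^2(1+q^2)(2c^2-1)\bigr)}{c(1-q^6)}>0 .
\]
By continuity this holds at the tip as well. Using $q^3=2ac$ we find the factorization
\[
(1-q^6)(1-\beta)=|1-y|^2\,(1-2a-q^2-q^4).
\]
So $1-\sigma$ has the sign of $1-2a-q^2-q^4$, and $V$ is regular.

Along the arm $q$ increases from $a^{1/3}$ at the origin to $(2a)^{1/3}$ at the tip. At the tip $\sigma=1$ means $q+q^3=1$, that is $a=a'$. At the origin it means $q+q^2=1$, that is $a=a''$. For $a'<a<a''$, $\sigma<1$ holds on the inner part of the arm, up to $q^2=(\sqrt{5-8a}-1)/2$.

Up to a real constant, $(W\circ\psi)(y)=\log y+\frac{ar^2}3(y^3+2y^{-3})$. By \eqref{eq_mu}, the part of the arm between the tip and the parameter $\theta>0$ has mass
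\[
\frac1\pi\Im(W\circ\psi)(y)=\frac1\pi\Bigl(\theta-\frac{(1-2a^2c^2)\sin3\theta}{3c(1-2a^2)}\Bigr).
\]
Theorem \ref{th_main}(iv) now gives $\Theta$.

\emph{5.~The case $a>a''$.} By Theorem \ref{th_main}(i) and (ii), every sequence of critical points $z_n\in\cc E$ tends to $0$. Suppose that $n|z_n|\to\infty$. By Remark \ref{rem_coeff}, one of the three coefficients of $\ell$ vanishes. For the other two passes we have $\sigma>1$, by step 4 with $\theta=\frac\pi3$. Then $F$ has no critical point, a contradiction. So $z_n=O(1/n)$, and Lemma \ref{lemma_three} bounds the number of critical points.
\end{proof}

\appendix
\section{Deformations and Estimations}

\subsection{Proof of Lemma \ref{lemma_loops}}\label{app_loops}

Write $u=u_z$ and $c=f(z)$. Outside a large circle $|\zeta|=L$, the sublevel sets of $u$ at levels near $c$ consist of $d$ sectors, each of which meets the circle in one arc. So in the definition of $f$ the loops may be confined to $|\zeta|\le L$. The set
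\[
Y=\{\zeta\in\cc\Omega:\ |\zeta|\le L,\ u(\zeta)\le c\}
\]
is compact and semianalytic. It can be triangulated \cite{Loj} and is thus a retract of a neighborhood. Retracting an almost optimal loop, we find a closed curve in $Y$ which winds around $z$, and then a Jordan curve which does so.

Call $\zeta_0\in\partial E$ bad if $u(\zeta_0)=c$ and $\nabla u(\zeta_0)=2(z-\zeta_0)$ is an outer normal. Under the second hypothesis there is no such point. Under the first there are finitely many, as $\partial E$ is analytic and not a circle, and we remove them from the curve as follows.

The segment $(\zeta_0,z]$ lies in the interior of $B_z$, where $R_0\ge0$ and so $u>c$. Its first piece, up to the return to $\partial E$, is a crosscut of $\Omega$ which the Jordan curve meets at most in $\zeta_0$. The curve therefore stays on one side of it. Use as coordinates the arc length $s$ from $\zeta_0$ and the distance $\tau$ from $E$. Then $\partial_\tau u>0$, so $Y$ is locally $\{0\le\tau\le\tau_0(s)\}$, where $\tau_0$ has an isolated zero at $s=0$. The crosscut is $s=0$. Hence the curve arrives and leaves in the same local component of $Y\setminus\{\zeta_0\}$, and a shortcut avoids $\zeta_0$.

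At every point of the curve which is not critical, there is now a direction which points into $\Omega$ if the point is on $\partial E$, and which decreases $u$ if $u=c$. We combine these directions with $-\nabla u$ near the critical points by a partition of unity. A short flow moves the curve into $\Omega\cap\{u<c\}$, except at critical points of level $c$. We replace it by arcs of steepest descent near these points and by polygons elsewhere, and extract a Jordan curve around $z$. By the definition of $c$ it contains a point of level $c$. So it is a descent loop.

For the second part, take small discs around the passes whose boundaries are transversal to $\{u=c\}$. Outside the discs the perturbed function stays below $c-\epsilon$ on the old loop. In each disc we apply the above construction to the paths which join the two ends of the old arc. These ends lie in different valleys, so the new minimax level is close to $c$. By transversality no bad points occur. The new arcs complete a descent loop with the stated properties. \qed

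\subsection{Proof of Lemma \ref{lemma_int}}\label{app_int}

Choose $\delta$ so that the closed discs of radius $2\delta$ around the passes are disjoint, lie in the given neighborhood of $\gamma$ and contain no other critical point. Let $\Lambda^i_z$ be the part of $\Lambda_z$ over the arc within distance $\delta$ of $\zeta_i$, and put
\[
M_{ik}(z)=\Lambda_z^i\bigl((\zeta-\zeta_i)^k\bigr),\qquad 0\le k<m_i .
\]
For $z$ near $z_*$, the exponential factor is $O(\e^{n(f_*-\epsilon)/2})$ on the rest of $\gamma$, including the ends of these arcs.

Let $g$ be holomorphic with $|g|\le1$ on the disc of radius $2\delta$ around $\zeta_i$. Write $g=g_0+(\cc z_*-S)Qg$, where $g_0$ is the Taylor polynomial of degree less than $m_i$. The operator $Q$ is uniformly bounded in the supremum norms of the discs with radii in $[\delta,2\delta]$. Integration by parts gives
\[
\Lambda^i_z(g)=\Lambda^i_z(g_0)+\Lambda^i_z(Jg)+O(\e^{n(f_*-\epsilon)/2}),\qquad Jg=(\cc z_*-\cc z)Qg-\tfrac1n(Qg)'.
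\]
On the disc of radius $3\delta/2$ we have $Jg=O(|z-z_*|+1/n)$. By Cauchy's estimate, each further application of $J$ halves the norm at the cost of $C/n$ in the radius. After $\lfloor\delta n/2C\rfloor$ steps we obtain, with a smaller $\epsilon$,
\begin{equation}\label{eq_div}
\Lambda^i_z(g)=\sum_{k<m_i}M_{ik}(z)\Bigl(\frac{g^{(k)}(\zeta_i)}{k!}+O\bigl(|z-z_*|+\tfrac1n\bigr)\Bigr)+O(\e^{n(f_*-\epsilon)/2}).
\end{equation}

As in the proof of Proposition \ref{prop_f}(i), $|M_{i0}(z_*)|\asymp n^{-1/(m_i+1)}\e^{nf_*/2}$. On the other hand $M_{i0}(z_*)=\Lambda^i_{z_n}(g)$ for an exponential function $g$ of size $\e^{o(n)}$. So \eqref{eq_div} shows that $M_n^*=\max_{i,k}|M_{ik}(z_n)|$ is at least $\e^{nf_*/2-o(n)}$. The matching upper bound is immediate.

All errors $O(\e^{n(f_*-\epsilon)/2})$ are therefore $o(M^*_n)$. Along a subsequence the quotients $M_{ik}(z_n)/M_n^*$ converge, and by \eqref{eq_div} $\Lambda_{z_n}/M_n^*$ tends to a nonzero element of $\cH$ in the stated sense. Such an element does not annihilate all polynomials of degree less than $\dim\cH$. So $N_n(z_n)/M_n^*$ has a positive limit, which proves the lemma. \qed

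\end{document}
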